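\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\term}[1]{\emph{#1}}

\title{Proper Unlabelled Sample Compression for Three-Dimensional\\ Complexes of Oriented Matroids and for Fibres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

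\maketitle

\begin{abstract}
Complexes of oriented matroids (COMs) define a family of concept classes that includes the extremal classes, linear classifiers with convex constraints on their weights, and arrangements of pseudo-hyperplanes. These classes have proper labelled sample compression schemes whose size is the VC dimension. Recently \citet{Guan} removed the labels for extremal classes of VC dimension $3$, and asked whether every COM of VC dimension $3$ has a proper unlabelled scheme of size $3$. We prove that it does. Our main tool holds in every dimension. It converts a choice of one cell for each flat, subject to a non-clashing condition tested only on shattered sets, into a proper unlabelled scheme of optimal size. We also use it to show that every fibre of an oriented matroid has a proper unlabelled scheme whose size is the VC dimension of the fibre, which extends the theorems of \citet{Marc} on oriented matroids and affine oriented matroids.
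\end{abstract}

\section{Introduction}

Sample compression schemes were introduced by \citet{LW86}. A compressor keeps a few points of a labelled sample, and from these points a reconstructor must produce a hypothesis that fits the whole sample. \citet{FW95} asked whether $O(d)$ points always suffice for a class of VC dimension $d$. \citet{MY} obtained a bound exponential in $d$, and \citet{Cai} have announced a bound of $O(d^2\log^2 d)$.

The most economical schemes are \term{unlabelled}: the reconstructor receives a set of points and nothing else. A scheme is \term{proper} if its hypotheses belong to the class. No unlabelled scheme has size less than $d$, and \citet{PT} showed that size $d$ is not always attainable. It is therefore natural to ask which classes attain it.

The first answers concerned arrangements of hyperplanes \citep{BL98} and maximum classes \citep{KW07,CCMW}. For the larger family of extremal (or ample) classes, \citet{MW} found labelled schemes of size $d$. Unlabelled schemes of size $d$ are known for extremal classes that have a corner peeling \citep{CCMW} or contain a maximum class of VC dimension $d-1$ \citep{RR22}. Most recently, \citet{Guan} obtained them for all extremal classes with $d\le 3$.

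Extremal classes behave like arrangements in general position. The complexes of oriented matroids of \citet{BCK} drop this restriction, and so cover degenerate data as well as classes such as the linear extensions of a partial order. \citet{CKP24} gave proper labelled schemes of size $d$ for all COMs. \citet{Marc} gave proper unlabelled schemes of size $d$ for oriented matroids, affine oriented matroids, and COMs with a corner peeling. Corner peelings can fail to exist already when $d=3$ \citep{CCMW}. Guan's theorem, combined with the embeddings of \citet{CKP22}, gives unlabelled schemes of size $3$ for those COMs of VC dimension $3$ whose cells are uniform, but these schemes need not be proper. \citet[Question 5.4]{Guan} asked whether all COMs of VC dimension $3$ have proper unlabelled schemes of size $3$.

In this paper we answer that question affirmatively (Theorem~\ref{thm:three}). The difficulty is that a COM may shatter more sets than it has concepts, so the bijection between concepts and shattered sets that underlies the schemes for extremal classes is unavailable. We order the coordinates and let the reconstructor leave the hyperplanes of a degenerate cell one at a time, in that order. This rule commutes with projection, and a counting identity then shows that every sample is reconstructed (Theorem~\ref{thm:main}). The argument does not depend on the dimension. As a second application we obtain proper unlabelled schemes of size $d$, for every $d$, for all classes that arise from an oriented matroid by fixing some labels (Corollary~\ref{cor:fibre}).

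\section{Preliminaries}

Throughout, $E$ is a finite set of \term{coordinates} and a \term{concept class} is a subset $\C\subseteq\{\pm\}^E$. We write $X|_Y$ for the restriction of a vector to $Y\subseteq E$, and use the same notation for sets of vectors. The class \term{shatters} $S$ if $\C|_S=\{\pm\}^S$, and $\VC(\C)$ is the largest size of a shattered set. We write $S+x$ for $S\cup\{x\}$, and $[\,\cdot\,]$ for the indicator of a statement.

\begin{definition}
A \term{sample} of $\C$ is a pair $(Y,t)$ with $Y\subseteq E$ and $t\in\C|_Y$. An \term{unlabelled compression scheme of size $k$} assigns to each sample a set $\kappa(Y,t)\subseteq Y$ with at most $k$ elements, and to each set $S$ so obtained a vector $\rho(S)\in\{\pm\}^E$, such that $\rho(\kappa(Y,t))|_Y=t$. It is \term{proper} if every $\rho(S)$ lies in $\C$.
\end{definition}

The $2^d$ samples on a shattered $d$-set must receive different subsets, so the size is always at least $\VC(\C)$.

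For sign vectors $X,Y\in\{+,-,0\}^E$, let $z(X)=\{e:X_e=0\}$ and $\Sep(X,Y)=\{e:X_e=-Y_e\ne0\}$. The \term{composition} $X\circ Y$ equals $Y$ on $z(X)$ and $X$ elsewhere. We write $X\le Y$ if $Y$ agrees with $X$ outside $z(X)$.

\begin{definition}[\citealp{BCK}]
A \term{complex of oriented matroids} is a set $\LL\subseteq\{+,-,0\}^E$, whose members are called \term{covectors}, such that for all $X,Y\in\LL$:
\begin{enumerate}
\item (face symmetry) $X\circ(-Y)\in\LL$; and
\item (elimination) for each $e\in\Sep(X,Y)$ there is $Z\in\LL$ with $Z_e=0$ that agrees with $X\circ Y$ outside $\Sep(X,Y)$.
\end{enumerate}
It is an \term{oriented matroid} if $0\in\LL$. Its concept class, also called its set of topes, is $\C(\LL)=\LL\cap\{\pm\}^E$. We call $\LL$ \term{loopless} if $\C(\LL)\neq\emptyset$.
\end{definition}

The model example consists of the sign vectors of finitely many affine functions on an open convex set. The COMs that define concept classes are loopless; others, including the empty COM, occur only inside an induction. Shattering and VC dimension for $\LL$ always refer to $\C(\LL)$.

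Since $X\circ Y=X\circ(-(X\circ(-Y)))$, covectors are closed under composition. In particular, if $X$ is a covector and $c$ is a concept, then $X\circ c$ and $X\circ(-c)$ are concepts. The sets $z(X)$ with $X\in\LL$ are the \term{flats}. They are closed under intersection, because $z(X\circ Y)=z(X)\cap z(Y)$. Hence a set $S$ that lies in some flat lies in a smallest one, its \term{closure} $\cl(S)$. A flat $M$ \term{covers} a flat $L\subsetneq M$ if no flat lies strictly between them.

Both axioms pass directly to the following systems:
\begin{itemize}
\item the \term{projection} $\LL|_Y$, for $Y\subseteq E$;
\item the \term{contraction} $\LL/x=\{X|_{E\setminus x}:X\in\LL,\ X_x=0\}$;
\item the \term{halfspace} $\{X|_{E\setminus x}:X\in\LL,\ X_x=\eps\}$, for $\eps\in\{\pm\}$.
\end{itemize}
The flats of $\LL|_Y$ are the sets $L\cap Y$ with $L$ a flat of $\LL$, and closure in $\LL|_Y$ is $\cl(S)\cap Y$. If $M$ is a flat, the flats of $\LL|_M$ are just the flats of $\LL$ inside $M$. If $\LL$ is loopless, then $\C(\LL|_Y)=\C(\LL)|_Y$, and every nonempty halfspace is loopless.

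The next three lemmas are standard in substance. We prove them in the form that we need.

\begin{lemma}\label{lem:shatter}
If $\LL$ shatters $S$, then $\LL|_S=\{+,-,0\}^S$. Consequently $\cl(S)$ is defined, and $\cl(R)\cap S=R$ for every $R\subseteq S$.
\end{lemma}

\begin{proof}
Use induction on the number of zeros of $U\in\{+,-,0\}^S$. If there are none, then $U\in\LL|_S$ by assumption. If $U_e=0$, the two vectors obtained by changing this entry to $+$ and to $-$ lie in $\LL|_S$. Eliminating $e$ between them gives $U$.
\end{proof}

\begin{lemma}\label{lem:leave}
Let $S$ be shattered, let $x\in S$ and $\eps\in\{\pm\}$, and let $X$ be a covector with $z(X)=\cl(S)$. There is exactly one covector $X'\ge X$ that vanishes on $S\setminus x$ and has $X'_x=\eps$. It satisfies $z(X')=\cl(S\setminus x)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:shatter} gives a covector $V$ with the required values on $S$, and we may take $X'=X\circ V$. Suppose that $X''$ is another solution and $X'_e\ne X''_e$. Then $e\in\cl(S)$. Put $W=X\circ(-X'')$. We have $x\in\Sep(X',W)$, while $e\notin\Sep(X',W)$ and $(X'\circ W)_e\neq0$. Eliminating $x$ gives a covector that vanishes on $S$ but not at $e$, contradicting $e\in\cl(S)$.

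Finally, if $U$ is a covector with $z(U)=\cl(S\setminus x)$, then $X'\circ U$ is also a solution and so equals $X'$. Thus $z(X')\subseteq\cl(S\setminus x)$. The reverse inclusion holds by the definition of closure.
\end{proof}

\begin{lemma}\label{lem:step}
Let $X\ne Y$ be covectors with the same zero set $L$. There is a covector $Z\le X$ such that $z(Z)$ covers $L$ and $z(Z)\setminus L\subseteq\Sep(X,Y)$.
\end{lemma}

\begin{proof}
We first claim that if $W\neq X$ is a covector vanishing on $L$, then some covector $Z\le X$ with $Z\neq X$ agrees with $X$ wherever $W$ does. If $\Sep(X,W)=\emptyset$, take $Z=W$. Otherwise eliminate a coordinate of $\Sep(X,W)$. The result differs from $X$, agrees with $X$ wherever $W$ does, and has a smaller separator with $X$. Repeating proves the claim.

By the claim with $W=Y$, there is a covector $Z\le X$ with $L\subsetneq z(Z)\subseteq L\cup\Sep(X,Y)$. Choose one with $z(Z)$ minimal. Suppose that $L\subsetneq z(U)\subsetneq z(Z)$ for a covector $U$, and take $f\in z(Z)\setminus z(U)$. One of $W=Z\circ(\pm U)$ agrees with $X$ at $f$. This $W$ also agrees with $X$ outside $z(Z)$, and its zero set is $z(U)\supsetneq L$. Applying the claim to $W$ contradicts minimality.
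\end{proof}

The covector $Z\circ(-X)$ has zero set $L$ and differs from $X$ exactly on $z(Z)\setminus L$. Repeated use of Lemma~\ref{lem:step} therefore leads from $X$ to $Y$ without changing any coordinate twice.

\section{A counting identity for frames}

Many covectors may have the same zero set, just as an extremal class may contain many parallel cubes. We select one for each flat.

\begin{definition}
A \term{frame} for a COM $\LL$ assigns to each flat $L$ a covector $F_L$ with $z(F_L)=L$. We write $F_S=F_{\cl(S)}$ whenever $\cl(S)$ is defined. The \term{projected frame} on $\LL|_Y$ assigns $F_K|_Y$ to each flat $K$ of $\LL|_Y$.
\end{definition}

Note that the projected frame attaches $F_S|_Y$ to any $S\subseteq Y$ that has a closure, since $\cl(\cl(S)\cap Y)=\cl(S)$. Projecting a frame in two steps is thus the same as projecting it in one.

Suppose that each flat $L$ carries a function $\beta_L:\{\pm\}^L\to\mathbb{Z}$. When $M$ is a flat, or $M=E$, consider the identity
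\begin{equation}\label{eq:count}
\sum_{\text{flats }L\subseteq M}\bigl[F_L|_M\le t\bigr]\,\beta_L(t|_L)\;=\;\bigl[t\in\C(\LL|_M)\bigr]\qquad\text{for all }t\in\{\pm\}^M .
\end{equation}
It says that the weights placed on the chosen cells add up to one on each concept. The next theorem shows that this need only be checked on flats. It extends the locality theorem of \citet[Theorem 4.1]{Guan} for extremal classes, and the last step of the proof is taken from there. The weights may be negative, which lets us contract a coordinate without any hypothesis on the frame.

\begin{theorem}\label{thm:local}
Let $\LL$ be any COM with a frame. If \eqref{eq:count} holds for every flat $M$, then it holds for $M=E$.
\end{theorem}

\begin{proof}
In the identity for a flat $M$, the term $L=M$ is $\beta_M(t)$. So in every framed COM the identities for flats have exactly one solution $(\beta_L)$, and $\beta_L$ depends only on $\LL|_L$ and its projected frame. Write $\C=\C(\LL)$, and define
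\[
b_L(t)=[F_L\le t]\,\beta_L(t|_L),\qquad t\in\{\pm\}^E .
\]
We prove $\sum_L b_L=\one_\C$ by induction on $|E|$.

First, each $b_L$ vanishes outside $\C$. Indeed, if $F_L\le t$ and $t|_L=X|_L$ for a covector $X$, then $t=F_L\circ X$ is a concept. Applied inside each flat, this observation shows by induction on $|L|$ that $\beta_L$ vanishes outside $\C(\LL|_L)$. Applied once more in $\LL$, it gives the assertion. In particular the theorem holds if $\C=\emptyset$, so we assume that $\LL$ is loopless.

Fix $e\in E$. Let $\LL'=\LL|_{E\setminus e}$ and $\LL''=\LL/e$. For a function $f$ on $\{\pm\}^E$, let $Pf(u)=f(u,+)+f(u,-)$ be its sum over the two values of coordinate $e$. A vector $u$ lies in $\C(\LL')$ exactly when at least one of its two extensions lies in $\C$. By elimination and face symmetry, it lies in $\C(\LL'')$ exactly when both do. Hence
\begin{equation}\label{eq:push}
P\one_\C=\one_{\C(\LL')}+\one_{\C(\LL'')} .
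\end{equation}

The map $L\mapsto L\setminus e$ is a bijection from the flats of $\LL$ with $\cl(L\setminus e)=L$ to the flats of $\LL'$. It is also a bijection from the flats containing $e$ to the flats of $\LL''$. In both cases we assign $F_L|_{E\setminus e}$ to $L\setminus e$. This gives frames for $\LL'$ and $\LL''$, the first being the projected frame. Let $b'_L$ and $b''_L$ be the functions that these framed COMs attach to $L\setminus e$, taking the function to be zero when $L$ is not in the domain of the relevant bijection. We claim that
\begin{equation}\label{eq:term}
Pb_L=b'_L+b''_L\qquad\text{for every flat }L .
\end{equation}

We prove the claim for all loopless framed COMs by a separate induction on $|L|$. If $e\notin L$, then $b''_L=0$, and $\LL'|_L=\LL|_L$ with the same frame. Exactly one value at $e$ agrees with $F_L$, so $Pb_L=b'_L$.

Now let $e\in L$. Each of the three functions in \eqref{eq:term} is the product of $[F_L|_{E\setminus e}\le u]$ and the corresponding function for the framed COM $\LL|_L$, evaluated at $u|_{L\setminus e}$. We may therefore assume that $L=E$. Then $\LL$, $\LL'$ and $\LL''$ all contain the zero vector, so in each of them the identity on the whole ground set is one of the defining identities. By \eqref{eq:push},
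\[
\sum_K Pb_K=\sum_K(b'_K+b''_K),
\]
where $K$ ranges over the flats of $\LL$. The terms with $K\ne E$ cancel by induction, and \eqref{eq:term} follows.

We return to the main induction. If $E$ is a flat there is nothing to prove. Otherwise put $g=\sum_L b_L-\one_\C$. Equations \eqref{eq:push} and \eqref{eq:term}, together with the theorem for $\LL'$ and $\LL''$, give $Pg=0$ for every choice of $e$. Thus changing any one coordinate of $t$ replaces $g(t)$ by $-g(t)$. Since $E$ is not a flat, Lemma~\ref{lem:shatter} shows that some $t\in\{\pm\}^E$ is not a concept. There $g(t)=0$, and so $g$ vanishes everywhere.
\end{proof}

\section{Unlabelled compression schemes from clash-free frames}\label{sec:schemes}

From now on $\LL$ is loopless and $\C=\C(\LL)$. We give a condition on a frame under which $\C$ has a proper unlabelled scheme of size $\VC(\C)$.

\subsection{High-level strategy}

A reconstructor that receives a shattered set $S$ can use the covector $F_S$ to label every coordinate outside $\cl(S)$. The labels on $S$ itself have to be agreed in advance.

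\begin{definition}
A \term{rooted frame} is a frame together with a vector $r_S\in\{\pm\}^S$ for each shattered set $S$. The \term{root} $c_S$ is the sign vector equal to $r_S$ on $S$ and to $F_S$ elsewhere. The rooted frame is \term{clash-free} if, for every shattered $S$, the $2^{|S|}$ vectors $c_R|_S$ with $R\subseteq S$ are distinct.
\end{definition}

By Lemma~\ref{lem:shatter} these vectors have no zero entries, so they then make up all of $\{\pm\}^S$. A clash-free frame projects to a clash-free frame on any $\LL|_Y$, with the same vectors $r_S$ for $S\subseteq Y$.

The root still leaves $\cl(S)\setminus S$ unlabelled. Fix any linear order on $E$, and let $S=\{x_1<\dots<x_k\}$ be shattered. Put $X_0=F_S$. For $i=1,\dots,k$, let $X_i$ be the unique covector with $X_i\geq X_{i-1}$ that vanishes on $\{x_{i+1},\dots,x_k\}$ and has sign $r_S(x_i)$ at $x_i$. By Lemma~\ref{lem:leave} it exists, and $z(X_i)=\cl(\{x_{i+1},\dots,x_k\})$. Define
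\[
\rho(S)=X_k .
\]
Since $\cl(\emptyset)=\emptyset$, this is a concept, and $\rho(S)\ge c_S$. By uniqueness, the same construction in $\LL|_Y$, with the projected frame and the induced order, returns $\rho(S)|_Y$ for every shattered $S\subseteq Y$. Reconstruction along an ordered chain of cells also appears in the schemes of \citet{CKP24} and \citet{Marc}.

Call a shattered set $\{x_1<\dots<x_k\}$ \term{unbroken} if $x_i=\min\cl(\{x_i,\dots,x_k\})$ for every $i$. For a matroid these are the classical sets with no broken circuit; see \citet{DPW} for their use in COMs.

\begin{theorem}\label{thm:main}
Suppose that $\LL$ has a clash-free frame. For every linear order on $E$, the map $\rho$ is a bijection from the unbroken sets of $\LL$ onto $\C$.
\end{theorem}

Before proving the theorem, we note its consequence for compression.

\begin{corollary}\label{cor:scheme}
If $\LL$ has a clash-free frame, then $\C$ has a proper unlabelled compression scheme of size $\VC(\C)$.
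\end{corollary}

\begin{proof}
Given a sample $(Y,t)$, apply Theorem~\ref{thm:main} to $\LL|_Y$. There is a unique unbroken set $S$ of $\LL|_Y$ with $\rho(S)|_Y=t$. Let $\kappa(Y,t)=S$. This set is shattered, so $|S|\le\VC(\C)$. The concept $\rho(S)\in\C$ does not depend on $Y$.
\end{proof}

\begin{remark}
The family of sets in use does depend on $Y$. Three concurrent lines in the plane have six regions and seven shattered sets. The set $\{2,3\}$ is not used for samples on $\{1,2,3\}$, because its closure contains $1$. It is unbroken in the projection to $\{2,3\}$, where it is needed.
\end{remark}

\subsection{Detailed construction}

Theorem~\ref{thm:local} will reduce Theorem~\ref{thm:main} to oriented matroids. We then split an oriented matroid into two halfspaces at its least coordinate, so we first pass a rooted frame to a halfspace.

Fix any $x\in E$ and $\eps\in\{\pm\}$, and suppose that the corresponding halfspace $\LL^\eps$ is nonempty. We identify its members with the covectors of $\LL$ that have sign $\eps$ at $x$. Let $L$ be a flat of $\LL^\eps$, and choose $X^L\in\LL^\eps$ with zero set $L$. If $F_L(x)=-\eps$, then eliminating $x$ between $F_L$ and $X^L$ shows that $L+x$ lies in a flat. So we obtain a frame for $\LL^\eps$ by setting
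\[
F^\eps_L=\begin{cases}F_L&\text{if }F_L(x)=\eps,\\ F_{L+x}\circ X^L&\text{if }F_L(x)=-\eps.\end{cases}
\]

Let $S$ be shattered by $\LL^\eps$. Some $X\in\LL^\eps$ vanishes on $S$, and $X\circ F_S\in\LL^\eps$ has zero set $\cl(S)$. Hence $x\notin\cl(S)$, and $S$ has the same closure in $\LL^\eps$ as in $\LL$. If $F_S(x)=-\eps$, then composing $F_S$ and $X$ with concepts shows that $\LL$ shatters $S+x$. We define
\[
S^\eps=\begin{cases}S&\text{if }F_S(x)=\eps,\\ S+x&\text{if }F_S(x)=-\eps,\end{cases}
\qquad\qquad r^\eps_S=r_{S^\eps}|_S .
\]

\begin{lemma}\label{lem:half}
If $(F,r)$ is clash-free, then so is $(F^\eps,r^\eps)$. Moreover $c_{S^\eps}(x)=\eps$ for every $S$ shattered by $\LL^\eps$.
\end{lemma}

\begin{proof}
Suppose that $x\notin Q$ and $\LL$ shatters $Q+x$. We claim that $c_Q$ and $c_{Q+x}$ have opposite signs at $x$. Exactly half of the roots of the subsets of $Q+x$ are positive at $x$. By induction on $|Q|$, each pair $c_R,c_{R+x}$ with $R\subsetneq Q$ contributes one positive sign, so the remaining pair does too. This proves the claim, and the second assertion follows.

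Now fix $S$ shattered by $\LL^\eps$, put $Y=S+x$, and take $X\in\LL^\eps$ vanishing on $S$. Every flat $K$ of $\LL|_Y$ is shattered by $\LL$. This is clear if $K\subseteq S$. If $K=R+x$ with $R\subseteq S$, take a covector $U$ vanishing on $K$. The covectors $U\circ(\pm X)$ vanish on $R$ and have opposite signs at $x$, and composing them with concepts gives all patterns on $K$. Conversely, every shattered $K\subseteq Y$ is a flat of $\LL|_Y$: its closure there is shattered, and so equals $K$ by Lemma~\ref{lem:shatter}.

In $\LL|_Y$, put $\beta_K(t)=[t=r_K]$. The term of $K$ in \eqref{eq:count} is then $[t=c_K|_M]$. Since each flat $M$ is shattered, clash-freeness gives \eqref{eq:count} for every flat. By Theorem~\ref{thm:local} it holds for $M=Y$, so the vectors $c_K|_Y$ are distinct as $K$ ranges over the shattered subsets of $Y$.

In particular the vectors $c_{R^\eps}|_Y$ with $R\subseteq S$ are distinct. They all have sign $\eps$ at $x$, so they are distinct on $S$. Finally, $R^\eps$ is a flat of $\LL|_Y$, so $F_{R^\eps}$ has no zero on $S\setminus R$ and agrees there with $F^\eps_R$. Hence the root of $R$ in $(F^\eps,r^\eps)$ agrees on $S$ with $c_{R^\eps}$, and the halfspace frame is clash-free.
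\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $|E|$. If $E=\emptyset$ there is one concept and one unbroken set.

Suppose first that $E$ is not a flat. For each flat $L$ and $t\in\{\pm\}^L$, let $\beta_L(t)$ be the number of unbroken sets $S$ with $\cl(S)=L$ and $\rho(S)|_L=t$. For such a set $\rho(S)\geq F_L$. The left side of \eqref{eq:count} therefore counts the unbroken sets $S\subseteq M$ with $\rho(S)|_M=t$. When $M$ is a flat, the unbroken sets inside $M$ are exactly the unbroken sets of $\LL|_M$, and $|M|<|E|$. So \eqref{eq:count} holds for every flat by induction. Theorem~\ref{thm:local} gives \eqref{eq:count} for $M=E$, which says that $\rho$ is the required bijection.

Suppose now that $E\ne\emptyset$ is a flat. Then $0\in\LL$, and face symmetry gives $\LL=-\LL$. Let $x=\min E$. Both halfspaces $\LL^+$ and $\LL^-$ at $x$ are nonempty. For $S\subseteq E\setminus x$ and either sign $\eps$, the following are equivalent:
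\begin{enumerate}
\item[(a)] $\LL^\eps$ shatters $S$;
\item[(b)] $\LL$ shatters $S+x$;
\item[(c)] $\LL$ shatters $S$, and $x\notin\cl(S)$.
\end{enumerate}
Indeed, (a) implies (b) because $\LL=-\LL$, and (b) implies (c) by Lemma~\ref{lem:shatter}. Given (c), one of $\pm F_S$ has sign $\eps$ at $x$, and composing it with concepts gives (a).

Let $\NN$ be the family of unbroken sets of $\LL$ that avoid $x$. Each of them satisfies (c), since $x$ is the least coordinate. Closures of sets satisfying (a) are the same in $\LL^\eps$ and in $\LL$. It follows that $\NN$ is the family of unbroken sets of each halfspace, and that the remaining unbroken sets of $\LL$ are exactly the sets $S+x$ with $S\in\NN$.

By Lemma~\ref{lem:half} and induction, the reconstructor $\rho^\eps$ of the halfspace is a bijection from $\NN$ onto the concepts with sign $\eps$ at $x$. We check that $\rho^\eps(S)=\rho(S^\eps)$. If $S^\eps=S$, both constructions start from $F_S$. If $S^\eps=S+x$, then $r_{S+x}(x)=\eps$ by Lemma~\ref{lem:half}. In that case the first step in the construction of $\rho(S+x)$ leads from $F_{S+x}$ to $F^\eps_S$, by the uniqueness in Lemma~\ref{lem:leave}. In both cases the remaining steps use the same labels on $S$, and so agree by uniqueness. Since $\{S^+,S^-\}=\{S,S+x\}$, the two bijections combine to give the theorem.
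\end{proof}

\section{Applications}

We now construct clash-free frames for two families of COMs. The first construction answers the question of \citet{Guan}.

\begin{theorem}\label{thm:three}
Every loopless COM of VC dimension $d\le3$ has a clash-free frame. Hence its concept class has a proper unlabelled compression scheme of size $d$.
\end{theorem}

The proof adapts the growth process of \citet[Section 3]{Guan}, with the polygons of a COM in place of the squares of an extremal class.

A \term{block} is a flat that covers $\emptyset$. Distinct blocks are disjoint. Two concepts $c,c'$ are \term{adjacent across} a block $L$ if $c'=Z\circ(-c)$ for a covector $Z\le c$ with $z(Z)=L$. By Lemma~\ref{lem:step}, any two concepts $u,w$ differ on a union of blocks, and are joined by a path that crosses each of these blocks once and no others. Such paths are the shortest paths from $u$ to $w$. They stay in the \term{interval} $I(u,w)$, the set of concepts that agree with $u$ wherever $u$ and $w$ agree.

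For a covector $Z$, let $\C_Z=\{c\in\C:c\ge Z\}$. This set contains the interval between any two of its members, so it is connected. We call it an \term{edge} if $z(Z)$ is a block, and a \term{polygon} if $z(Z)$ covers a block. Two members of $\C_Z$ are \term{opposite} if they differ on all of $z(Z)$.

\begin{lemma}\label{lem:convex}
Let $V\subseteq\C$ be connected. Suppose that $V$ contains every polygon of which it contains two opposite members. Then $I(u,w)\subseteq V$ for all $u,w\in V$.
\end{lemma}

\begin{proof}
We use strong induction on the length $\ell$ of a walk in $V$ from $u$ to $w$. The case $\ell=0$ is clear. Let $u_1$ be the second vertex of the walk, so that $I(u_1,w)\subseteq V$. If $u$ and $w$ agree on the block between $u$ and $u_1$, then $I(u,w)\subseteq I(u_1,w)$ and we are done. Otherwise $V$ contains a shortest path $\gamma$ from $u$ to $w$ through $u_1$, of length at most $\ell$.

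Every $t\in I(u,w)$ other than $u$ lies in $I(u',w)$ for some $u'$ adjacent to $u$ across a block $L\subseteq\Sep(u,w)$. By induction it suffices to find a walk in $V$ from $u'$ to $w$ that is shorter than $\gamma$.

The path $\gamma$ crosses $L$ at one step, from $p$ to $p'$ say. By induction $I(u,p)\subseteq V$. Let $X\le u$ and $X^*\le p$ be the covectors with zero set $L$ that witness the two crossings. Lemma~\ref{lem:step} gives covectors $X=X_0,X_1,\dots,X_m=X^*$ with zero set $L$, along which no coordinate changes twice. It also gives covectors $Z_i\le X_i,X_{i+1}$ whose zero sets $L\cup\Sep(X_i,X_{i+1})$ cover $L$. Put
\[
q_i=X_i\circ u,\qquad q'_i=X_i\circ(-u).
\]
Then $q_i\in I(u,p)\subseteq V$ for all $i$, while $q'_0=u'$ and $q'_m=p'\in V$. The concepts $q_i$ and $q'_{i+1}$ are opposite members of the polygon $\C_{Z_i}$, which also contains $q'_i$. Taking $i=m-1,\dots,0$ in turn, we find that all these polygons lie in $V$.

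Hence $V$ contains a shortest path from $q'_i$ to $q'_{i+1}$ for each $i$. Together these paths join $u'$ to $p'$, and have the same total length as the part of $\gamma$ from $u$ to $p$. Appending the part of $\gamma$ from $p'$ to $w$ gives the required walk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We grow a set $V\subseteq\C$ from $\emptyset$ by moves, each of which adds a set $\C_Z$ to $V$. In the first move $Z$ is any concept. After that, as long as it enlarges $V$, we add either
\begin{itemize}
\item an edge $\C_Z$ that meets $V$, provided that all members of $V$ agree on $z(Z)$; or
\item a polygon $\C_Z$ that has two opposite members in $V$.
\end{itemize}
The set $V$ stays connected. When the process stops, Lemma~\ref{lem:convex} applies to it. If $V\ne\C$, then some $c\in V$ is adjacent across a block $L$ to some $c'\notin V$. No $w\in V$ differs from $c$ on $L$, since otherwise $c'\in I(c,w)\subseteq V$. So an edge could still be added. The process therefore ends with $V=\C$.

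We claim that if a move adding $\C_Z$ makes $V$ shatter a set $R$ with $|R|\le2$ for the first time, then $\cl(R)=z(Z)$. This is clear for the first move.

Consider an edge, with block $L=z(Z)$. Each $a\in L$ forms a shattered singleton with closure $L$, so by Lemma~\ref{lem:leave} the edge has just two members, $c\in V$ and the new concept $c'$. They agree outside $L$, so $R$ contains some $a\in L$. After the move, $c'$ is the only member of $V$ with its label at $a$. Thus $R=\{a\}$, as required.

Consider a polygon, with $M=z(Z)$ covering a block $L$. If $|R\cap M|\le1$, then every member of the polygon agrees on $R$ with one of the two opposite members already in $V$. So $R=\{a,b\}\subseteq M$. Suppose that some $l\in L$ lies outside $\cl(R)$. If $U$ has zero set $\cl(R)$, then composing $Z\circ(\pm U)$ with concepts shows that $R+l$ is shattered. By Lemma~\ref{lem:shatter},
\[
L=\cl(\{l\})\subsetneq\cl(\{l,a\})\subsetneq\cl(\{l,a,b\})\subseteq M,
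\]
which is impossible because $M$ covers $L$. Hence $L\subseteq\cl(R)\subseteq M$. Also $\cl(R)$ is not a block, since it strictly contains $\cl(\{a\})$. Therefore $\cl(R)=M$, and the claim is proved.

Once $\C_Z$ has been added, $V$ shatters every subset of $z(Z)$ that $\C$ shatters. By the claim, all shattered sets of size at most $2$ with a given closure $K$ are therefore first shattered at the same move, and that move has $z(Z)=K$. Put $F_K=Z$. For each of these sets $R$, let $r_R$ be a pattern on $R$ that is missing from $V|_R$ just before the move. Choose the covectors of the remaining flats arbitrarily.

Let $S$ be shattered, and let $R,R'\subseteq S$ be distinct sets of size at most $2$. Their closures differ by Lemma~\ref{lem:shatter}, so they belong to different moves. Say that the move of $R'$ is the earlier. If $c$ is a concept with $c|_{R'}=r_{R'}$, then $F_{R'}\circ c$ lies in $V$ after that move and agrees with $c_{R'}$ on $S$. Hence $c_{R'}|_R\ne r_R=c_R|_R$.

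This proves the clash-free condition when $|S|\le2$. When $|S|=3$, it shows that the seven proper subsets of $S$ have distinct roots on $S$, and we let $r_S$ be the eighth pattern. There are no larger shattered sets, so the frame is clash-free and Corollary~\ref{cor:scheme} applies.
\end{proof}

The last step, in which a largest shattered set receives the one pattern that its subsets leave unused, follows \citet{CCMW}, \citet{RR22} and \citet{Guan}.

Our second application has no restriction on the dimension. We use the following standard facts about a loopless oriented matroid $\LL$ of rank $k\geq1$ \citep[Chapter 3 and Section 7.2]{BLSWZ}. Its flats and shattered sets are the flats and independent sets of its underlying matroid. Each circuit can be signed so that any covector agreeing with this signing at one element has the opposite sign at another. Finally, $\LL$ has an \term{extension in general position}: an oriented matroid $\MM$ of rank $k$ on $E+x$ such that $\MM|_E=\LL$ and $x$ lies in the closure of no subset of $E$ with fewer than $k$ elements.

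\begin{theorem}\label{thm:om}
Every loopless oriented matroid has a clash-free frame.
\end{theorem}

\begin{proof}
We use induction on the rank $k$, with Theorem~\ref{thm:three} as the base. Let $k\geq4$, take an extension $\MM$ in general position, and put $\LL''=\MM/x\subseteq\LL$. This is a loopless oriented matroid of rank $k-1$. Its independent sets are those of $\LL$ with at most $k-1$ elements, and its flats are $E$ and the flats of $\LL$ of rank at most $k-2$. By induction it has a clash-free frame.

For $\LL$, keep the covectors of that frame on flats of rank at most $k-2$, and keep the vectors $r_S$ for $|S|\le k-1$. A flat $L$ of rank $k-1$ is also a flat of $\MM$. Let $F_L$ be the restriction of a covector of $\MM$ that has zero set $L$ and is positive at $x$. Put $F_E=0$. The clash-free condition on sets of size less than $k$ is inherited from $\LL''$.

It remains to treat a basis $S$. The set $S+x$ is a circuit of $\MM$. After renaming the two labels at some coordinates of $S$, we may assume that every covector of $\MM$ whose restriction to $S$ is nonnegative and nonzero is positive at $x$. Then $F_{S\setminus a}(a)=+$ for each $a\in S$, and every nonzero covector of $\LL''|_S$ takes both signs.

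Choose $b\in S$, order $S$ with $b$ first, and apply Theorem~\ref{thm:main} to $\LL''|_S$, writing $\rho_b$ for its reconstructor. The unbroken sets are the sets $R\subseteq S$ with $|R|\le k-2$, and the sets $S\setminus a$ with $a\ne b$. A set $R$ of the first kind is a flat of $\LL''|_S$, so $\rho_b(R)=c_R|_S$. These roots are therefore distinct and nonconstant. Let $U$ be their complement in $\{\pm\}^S$. It does not depend on $b$, it has $k+1$ members, and it contains both constant vectors.

For $a\ne b$, injectivity gives $\rho_b(S\setminus a)\in U$. The first step of its construction produces a covector that vanishes on $S\setminus\{a,b\}$ and has sign $r_{S\setminus a}(b)$ at $b$. This covector takes both signs, so $\rho_b(S\setminus a)$ extends $r_{S\setminus a}$ by the label $-r_{S\setminus a}(b)$ at $a$. As $b$ varies, we obtain every nonconstant extension of $r_{S\setminus a}$ to $S$. Hence both extensions lie in $U$.

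So $U$ contains a specified edge of the cube $\{\pm\}^S$ in each of the $k$ directions. Edges in distinct directions form no cycle, so they form a spanning tree of $U$. The path in this tree between the two constant vectors uses every direction. The tree is thus a single path, along which each coordinate changes once from $+$ to $-$. The root $c_{S\setminus a}|_S$ is the end of the edge in direction $a$ that is positive at $a$. These roots are the first $k$ vertices of the path, so they are distinct from one another and from the roots of the smaller sets. Taking $r_S$ to be the last vertex completes the clash-free frame.
\end{proof}

By a \term{fibre} of an oriented matroid $\LL$ we mean a nonempty class $\{c\in\C(\LL):c|_A=s\}$, where $A\subseteq E$ and $s\in\{\pm\}^A$. Its VC dimension can be much smaller than the rank of $\LL$. The cases $|A|=0$ and $|A|=1$ of the next result are due to \citet{Marc}.

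\begin{corollary}\label{cor:fibre}
If $\C$ is a fibre of an oriented matroid, then $\C$ has a proper unlabelled compression scheme of size $\VC(\C)$.
\end{corollary}

\begin{proof}
Start from Theorem~\ref{thm:om} and apply Lemma~\ref{lem:half} once for each coordinate of $A$. Corollary~\ref{cor:scheme} then gives a proper scheme of size $\VC(\C)$ for $\C|_{E\setminus A}$. To obtain a scheme for $\C$, the compressor ignores $A$ and the reconstructor appends $s$.
\end{proof}

\section{Conclusion}

\citet{Marc} and \citet{Guan} obtained optimal proper unlabelled schemes for oriented matroids and for extremal classes of VC dimension $3$, respectively. We have derived both results from one criterion, the existence of a clash-free frame, and extended them to all fibres of oriented matroids and to all COMs of VC dimension at most $3$. We make no claim for general COMs of VC dimension $4$ or more. \citet{BCK} conjectured that every COM is a fibre of an oriented matroid. By Corollary~\ref{cor:fibre}, any COM of VC dimension $d$ with no proper unlabelled scheme of size $d$ would be a counterexample to that conjecture.

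\end{document}
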